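# On the Critical Regularization of GP-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** GP-UCB optimizes an unknown function by adding an exploration bonus to a kernel ridge estimate. Whitehouse, Wu and Ramdas showed that its regret is sublinear for Matérn kernels when the regularization parameter $\rho$ is a suitable power of the horizon $T$. How much regularization does a given objective need? We show that, for smoothness $\nu$ in dimension $d\ge2\nu$, the answer is governed by a phase transition. For $2<\nu<d/2$ and an objective with a nondegenerate maximum, the transition occurs at $\rho=c_\ast(\log T)^{1-2\nu/d}$, with $c_\ast$ explicit. Just above this value the regret is $O(\sqrt T\log T)$. Just below it the queries become uniformly distributed, and the regret is that of random search. For $\nu<\min\{2,d/2\}$ the critical value is a power of $T$, which we determine. For $d=2\nu$ it is an explicit integral, below which we compute the limiting distribution of the queries. The transition is caused by feedback between the confidence radius and the information collected. A simple rule for doubling $\rho$ prevents the failure.

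## 1 Introduction

In the kernelized bandit problem, a learner queries points $X_1,\dots,X_T$ of $\mathcal X=[0,1]^d$ and observes $Y_t=f^\ast(X_t)+\epsilon_t$. The objective $f^\ast$ belongs to the reproducing kernel Hilbert space $H$ of a known kernel $k$. With $\Delta:=\max f^\ast-f^\ast$, the regret is $R_T:=\sum_{t\le T}\Delta(X_t)$.

**Assumption 1.** The learner knows $D,\sigma>0$ such that (a) $\|f^\ast\|_H<D$ and (b) each $\epsilon_t$ is $\sigma$-subGaussian given $X_{1:t}$ and $Y_{1:t-1}$.

The classical regret bounds for GP-UCB [4, 17] are vacuous for a Matérn kernel of smoothness $\nu\le d/2$. Whitehouse, Wu and Ramdas [19] repaired this by taking the ridge parameter $\rho$ of order $T^{d/(2\nu+2d)}$, which gives regret $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$. That value balances the two terms of a worst-case bound. It leaves open what happens on a fixed objective when $\rho$ is lowered: *what is the least regularization at which GP-UCB still learns?*

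The question is delicate because the confidence radius in [19] grows with the log-determinant of the points actually queried. A larger radius causes more exploration, and more exploration enlarges the radius. Regularization damps this loop. We find the point at which the damping fails.

### 1.1 Contributions

1. In Section 3, we compute how much information GP-UCB collects in each part of the domain, including the leading constant. We also show that once the total passes a certain level, the algorithm degenerates into uniform search.
2. In Section 4, we locate the critical regularization for smooth kernels (Theorem 1), for rough kernels (Theorem 2), and on the boundary $d=2\nu$ (Theorem 3). Corollary 1 gives a tuning rule that needs no knowledge of $T$ or of the shape of $f^\ast$.

The closest existing lower bounds for GP-UCB use an objective that changes with the horizon [18] or a specially constructed kernel [22]. Ours concern the standard Matérn kernel and a fixed objective, and they hold for all subGaussian noise. Appendix A gives a fuller comparison.

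## 2 Background and Problem Statement

**Notation.** Put
$$q:=d/\nu,\qquad \beta:=1+2/q,\qquad \alpha:=\nu+d/2,\qquad L:=\log T.$$
We always take $\rho\ge1$. Positive constants $c,C$ may depend on $k,f^\ast,D,\sigma,\delta$ and on fixed auxiliary parameters, but never on $\rho$, $t$, $T$ or the noise. Cubes are axis-parallel and may contain any part of their boundary. The volume of $S$ is $|S|$.

We call $f^\ast$ *regular* if $\Delta(x)\asymp|x-x^\ast|^2$ on $\mathcal X$ for some interior point $x^\ast$. For a $C^2$ function, this means a unique, interior maximizer with negative definite Hessian.

**Basics on Matérn kernels.** We have $k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}\hat k(\omega)\,d\omega$ with $\hat k(\omega)=\kappa(\omega_0^2+|\omega|^2)^{-\alpha}$. Here $\omega_0>0$ sets the lengthscale, and $\kappa$ is chosen so that $k(x,x)=1$. The space $H$ is the Sobolev space of order $\alpha$ on $\mathcal X$, with an equivalent norm. Define
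$$F(p):=(2\pi)^{-d}\int_{\mathbb R^d}\log\big(1+p\kappa|\omega|^{-2\alpha}\big)\,d\omega=\Lambda p^{1/\beta},\qquad \Lambda:=F(1).$$
This will be the information per unit volume produced by sampling at density $p$. Set $A:=(\Lambda/\beta)^{1+q/2}$ and $B:=\beta A$. Then, for $v>0$,
$$F'(p)=v^2\iff p=Av^{-2-q}\iff F(p)=Bv^{-q}.$$

**Designs.** For a finitely supported measure $\xi$ on $\mathcal X$, let
$$\|u\|_\xi^2:=\|u\|_H^2+\int u^2d\xi,\qquad s_\xi(x):=\sup_{\|u\|_\xi\le1}u(x),$$
$$\Gamma(\xi):=\log\det\Big(\mathrm{id}_H+\int k(\cdot,x)k(\cdot,x)^\top d\xi(x)\Big).$$
Thus $s_\xi\in(0,1]$ is the posterior standard deviation, and $\Gamma(\xi)$ is twice the information gain. If $k(x,y)=\sum_nu_n(x)\overline{u_n(y)}$ on the support of $\xi$, Hadamard's inequality gives
$$\Gamma(\xi)\le\sum_n\log\Big(1+\int|u_n|^2d\xi\Big).\tag{1}$$

**The algorithm.** Let $\xi_t:=\rho^{-1}\sum_{i\le t}\delta_{X_i}$, and write $\|\cdot\|_t$, $s_t$, $\Gamma_t$ for the associated objects. Let $f_t$ minimize $\sum_{i\le t}(Y_i-u(X_i))^2+\rho\|u\|_H^2$. For a fixed confidence parameter $\delta$, GP-UCB selects
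$$X_{t+1}\in\arg\max_{\mathcal X}\,(f_t+b_ts_t),\qquad b_t:=D+\sigma\sqrt{\frac{\Gamma_t+2\log(1/\delta)}{\rho}}.$$
This is the algorithm of [19, Theorem 2], whose radius is $U_t=\sqrt\rho\,b_t$. Note that $b_t$ is nondecreasing and that $\rho b_t^2\asymp\rho+\Gamma_t$.

With $w_i:=s_{i-1}(X_i)^2/\rho\le1$, we have $\Gamma_i-\Gamma_{i-1}=\log(1+w_i)$. For a set $I$ of rounds, put $G(I):=\sum_{i\in I}\log(1+w_i)$. Additional observations only reduce posterior variances, so
$$G(I)\le\Gamma\Big(\rho^{-1}\sum_{i\in I}\delta_{X_i}\Big).\tag{2}$$
The information charged to $S\subset\mathcal X$ by time $t$ is $G_t(S):=G(\{i\le t:X_i\in S\})$.

**Known tools.** We use three published results.

**Fact 1** ([1]; [19, Lemma 4], applied with the true norm). With probability at least $1-\delta$, for all $t$, we have $\|f_t-f^\ast\|_t\le b_t-D+\|f^\ast\|_H$.

**Fact 2** ([23]). For all data,
$$\sum_{i\le t}\frac{(Y_i-f_{i-1}(X_i))^2}{1+w_i}=\min_{u\in H}\Big\{\sum_{i\le t}(Y_i-u(X_i))^2+\rho\|u\|_H^2\Big\}.$$

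**Fact 3** (Sampling inequality; see [6, 14]). There is an integer $N=N(\nu,d)$ with the following property. Cut a cube $Q\subset\mathcal X$ of side $\ell$ into $N^d$ equal cells, and choose a point $x_j$ in each closed cell. Then every $u\in H$ satisfies
$$\sup_Qu^2\le C\Big(\ell^{2\nu}|u|_{\alpha,Q}^2+\sum_ju(x_j)^2\Big).$$
Here $|\cdot|_{\alpha,Q}$ is the Sobolev seminorm of order $\alpha$. Over disjoint cubes, $\sum_Q|u|^2_{\alpha,Q}\le C\|u\|_H^2$.

This form follows by approximating $u$ uniformly within $C\ell^\nu|u|_{\alpha,Q}$ by a polynomial of degree less than $\alpha$, and applying Markov's inequality to the polynomial.

## 3 A Local Law for the Information Gain of GP-UCB

Let $\mathcal E$ be the event on which the bound of Fact 1 and the prediction bound of Lemma 4 (Appendix B) both hold. Its probability is at least $1-2\delta$. All statements about a run of GP-UCB are made on $\mathcal E$.

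Define the optimism level, the normalized error and the normalized overshoot by
$$\lambda_t:=\max(f_t+b_ts_t)-\max f^\ast,\qquad e_t:=\frac{f_t-f^\ast}{b_t},\qquad v_{t+1}:=\frac{\Delta(X_{t+1})+\lambda_t}{b_t}.$$
By Fact 1, $\|e_t\|_t\le1-(D-\|f^\ast\|_H)/b_t$. Hence, on $\mathcal X$,
$$e_t+s_t\le(\Delta+\lambda_t)/b_t\quad\text{with equality at }X_{t+1},\qquad s_t\le C(\Delta+\lambda_t).\tag{3}$$
In particular, $\lambda_t>0$ and $v_i^2/\rho\le4w_i\le8\log(1+w_i)$. Summing over rounds gives
$$\int\Delta^2d\xi_t\le8b_t^2\Gamma_t,\qquad \max\Big\{\frac{R_t}t,\ \min_{i<t}\lambda_i\Big\}\le\sqrt{8\rho b_t^2\Gamma_t/t}.\tag{4}$$

By (3), the best accuracy that the algorithm has demanded at $x$ so far is
$$E_t(x):=\min_{0\le i\le t}\frac{\Delta(x)+\lambda_i}{b_i},\qquad\text{and}\qquad\frac{\Delta}{b_t}\le E_t\le\frac{\Delta+\lambda_t}{b_t}.$$
Our first result says that $E_t$ determines both the local information and the local number of queries.

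**Proposition 1 (Local law).** For every $\theta\in(0,1)$ there is $\eta\in(0,\theta]$ with the following property. Fix a cube $Q$ with $0<\sup_Q\Delta\le(1+\eta)\inf_Q\Delta$. Then, for all $\rho$ and $t$, both $G_t(Q)$ and $|Q|F(\xi_t(Q)/|Q|)$ lie in the interval
$$(1\pm\theta)\,B\int_QE_t^{-q}\ \pm\ C\log(2+\Gamma_t).$$

We apply this on grids. Given $\theta,\mu>0$, partition $\mathcal X$ into sufficiently small equal cubes. Let the *bulk* $S$ be the union of those on which $\Delta\ge\mu$. Then $S\supset\{\Delta\ge2\mu\}$, and
$$G_t(S)\in(1\pm\theta)\,B\int_SE_t^{-q}\ \pm\ C\log(2+\Gamma_t).\tag{5}$$

We say that GP-UCB *collapses* for a sequence $\rho=\rho_T$ if $T^{-1}\sum_{t\le T}g(X_t)\to\int_{\mathcal X}g$ for every continuous $g$, uniformly on $\mathcal E$. In that case $R_T/T\to\int_{\mathcal X}\Delta$, exactly as for uniform random search.

**Proposition 2 (Collapse).** Let $d>2\nu$ and $\rho=o(T)$. Suppose that $\Gamma_{T_0}/\rho^{q/(q-2)}\to\infty$ uniformly on $\mathcal E$ for some $T_0=o(T)$. Then GP-UCB collapses.

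Since $\Gamma_t\ge\log(1+t/\rho)$, this applies to every objective when $\rho=o(L^{1-2/q})$, and in particular when $\rho$ is constant.

*Proof sketch for Propositions 1 and 2.* A cube sampled at density $p$ holds at most about $F(p)$ units of information per unit volume. It also contains a point whose squared overshoot is at least about $F'(p)$. On average, GP-UCB gains information equal to its squared overshoot divided by $\rho$. As $\int_0^pF'=F(p)$, both inequalities must be nearly tight, which gives the local law.

For the collapse, keeping $\lambda_t$ bounded requires information of order $b_t^q$, whereas $\Gamma_t\le\rho b_t^2/\sigma^2$. When $q>2$ and $b_t$ is large, these are incompatible. The optimism level then diverges, and $\Delta$ no longer influences the queries. Full proofs are in Appendix B.

## 4 The Critical Regularization of GP-UCB

We can now state the main result. For regular $f^\ast$, the integral $J:=\int_{\mathcal X}\Delta^{-q}$ is finite exactly when $\nu>2$.

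**Theorem 1 (Smooth kernels).** Let $2<\nu<d/2$, let $f^\ast$ be regular, and define
$$\rho_T^\ast:=\sigma^2\Big(\frac{qBJ}{2}\Big)^{2/q}\Big(\frac{q(d+2)}{2(q-2)}\log T\Big)^{1-2/q}.$$
Fix $\theta\in(0,1)$. On an event of probability at least $1-2\delta$, the following hold as $T\to\infty$.

(a) If $\rho\le(1-\theta)\rho_T^\ast$, then GP-UCB collapses, and $R_T=(1+o(1))\,T\int_{\mathcal X}\Delta$.

(b) If $(1+\theta)\rho_T^\ast\le\rho\le T/\log^2T$, then
$$c\sqrt{\rho T}/\log T\ \le\ R_T\ \le\ C\sqrt{T(\rho+\log T)\log T}.$$

An arbitrarily small relative change in $\rho$ thus moves the regret from $O(\sqrt T\log T)$ to linear. For the Matérn-5/2 kernel in dimension 10, this happens at $\rho=\sigma^2\sqrt{24BJ\log T}$. The threshold does not depend on $D$, on $\delta$, or on the actual law of the noise. Part (b) also gives the cost of worst-case tuning: with the parameter of [19], the regret on every regular objective is $\widetilde\Theta(T^{1/2+d/(4\nu+4d)})$.

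For rougher kernels, polynomial regularization is needed even on regular objectives.

**Theorem 2 (Rough kernels).** Let $\nu<\min\{2,d/2\}$, let $f^\ast$ be regular, and put
$$z:=\frac d\nu-\frac d2,\qquad a_1:=\frac z{2+2z},\qquad a_2:=\frac12-\frac\nu d,\qquad a:=\min\{a_1,a_2\}.$$
On an event of probability at least $1-2\delta$, the following hold.

(a) GP-UCB collapses if $\rho=o(T^a)$. In the borderline case $a_1=a_2$, we require $\rho=o((T/\log T)^a)$.

(b) If $\rho/T^a\to\infty$ and $\rho=o(T)$, then $R_T=o(T)$.

(c) For a large enough $C$, if $CT^{a_1}\le\rho\le T$, then $R_T=O\big(T(\rho/T)^{1/(2+z)}\big)$.

We have $a_1<a_2$ exactly when $d>2+d/\nu$, and then the regret exponent jumps at the threshold. For the Matérn-3/2 kernel in dimension 12, the regret is linear for $\rho=o(T^{1/3})$ and is $O(T^{5/6})$ for $\rho=CT^{1/3}$.

On the boundary $d=2\nu$, the critical value is independent of the horizon, and regularity is not needed.

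**Theorem 3 (The boundary case).** Let $d=2\nu$, fix $\rho$, and suppose that the maximizers of $f^\ast$ form a set of volume zero. Put $\rho^\ast:=\sigma^2B\int_{\mathcal X}\Delta^{-2}\in(0,\infty]$. With probability at least $1-2\delta$, the following hold.

(a) If $\rho<\rho^\ast$, let $\lambda_\ast>0$ solve $\sigma^2B\int_{\mathcal X}(\Delta+\lambda_\ast)^{-2}=\rho$. The empirical distribution of the queries converges weakly to the density proportional to $(\Delta+\lambda_\ast)^{-4}$. In particular,
$$\frac{R_T}T\to\frac{\int\Delta(\Delta+\lambda_\ast)^{-4}}{\int(\Delta+\lambda_\ast)^{-4}}>0.$$

(b) If $\rho>\rho^\ast$, then $R_T=o(T)$.

These thresholds depend on the unknown objective. The learner can nevertheless avoid collapse by watching $\Gamma_t$.

**Corollary 1.** For $j=0,1,\dots$, run GP-UCB afresh with $\rho=2^j$ and confidence parameter $\delta2^{-j-1}$, moving to the next $j$ as soon as $\Gamma_t>\rho$. With probability at least $1-\delta$, the total regret is

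- $O(T^{(\nu+2d)/(2\nu+2d)})$ for every $f^\ast$;
- $O(\sqrt T\log T)$ if $f^\ast$ is regular and $\nu>2$;
- $O(T^{1/2+a_1})$ if $f^\ast$ is regular and $\nu<2$.

*Proof sketch for Theorem 1.* In a successful run, $\lambda_t$ falls to about $T^{-1/2}$. By the local law, the bulk then contributes $BJb_t^q$ to $\Gamma_t$. Learning the value and gradient at $x^\ast$ contributes a further $(1+d/2)\log T$. The definition of the radius therefore requires
$$\rho b^2/\sigma^2\approx BJb^q+(1+d/2)\log T.$$
The corresponding equation has a positive root exactly when $\rho\ge\rho_T^\ast$. Above the threshold, the radius cannot pass the interval between the two roots. Below it, the radius keeps growing until Proposition 2 applies. All results of this section are proved in Appendix C.

## 5 Conclusion

For $d>2\nu$, the regularization introduced in [19] is necessary as well as useful, but the amount needed can be far smaller than the worst case suggests. For smooth kernels and regular objectives, a nearly optimal choice of $\rho$ lies directly beside a region of linear regret.

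Some questions remain. We have not located the threshold for $\nu=2<d/2$, and Theorem 2 does not identify a leading constant. Our results concern the log-determinant radius of [1, 19], and make no claim about exploration schedules fixed in advance.

## A Related Work

Minimax lower bounds for kernelized bandits appear in [13, 15]. For GP-UCB itself, Wang and Zhang [18] prove a polynomial gap from the Matérn minimax rate, using bump functions in the variational formula for $s_\xi$, as we do. Their objective depends on $T$, and they assume that the confidence bound holds with a multiplicative margin. Their growth condition also excludes the classical schedule with constant $\rho$ when $\nu\le d/2$. Xu [22] shows that a globally calibrated multiplier can cause linear regret, for a constructed kernel along a sequence of horizons. Neither result gives a threshold in $\rho$.

Iwazaki [9] bounds the realized information gain near a quadratic maximum, and obtains $\widetilde O(\sqrt T)$ regret in the Bayesian setting when $2\nu+d\le\nu^2$. He also suggests a frequentist analogue. Our Lemma 5 follows the same localization idea, which draws on [3, 11]. Instance-dependent bounds for other algorithms are in [16].

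The exact order of the Matérn information gain is given in [10]. The function $F$ comes from Widom's eigenvalue asymptotics [20], and our proof of Lemma 1 uses covariance tapering [8]. The principle that greedy variance sampling approaches an optimal design goes back to Wynn [21]. Prediction bounds like the one in Lemma 4 are standard in online regression; see [12].

Data-driven tuning has been used to adapt to the noise variance [7] and to kernel hyperparameters [2]. The rule in Corollary 1 tracks an empirical version of the critical information gain of [5].

## B Technical Lemmas for Propositions 1 and 2

We first bound the information that a cube can hold.

**Lemma 1.** For each $\eta\in(0,1)$ there is $C_\eta$ such that every design $\xi$ of mass $m$ on a cube $Q$ of side $\ell$ satisfies
$$\Gamma(\xi)\le(1+\eta)|Q|F(m/|Q|)+C_\eta\log^{d+1}(2+m).$$

Here $|Q|F(m/|Q|)=\Lambda(m\ell^{2\nu})^{1/\beta}$. For a fixed cube, the last term can therefore be replaced by a constant, after adjusting $\eta$.

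*Proof.* Let $\Omega=M/\ell$ and $W(\omega)=\kappa\max\{|\omega|,\Omega\}^{-2\alpha}$. Then $W(\omega+\omega')\le(1+|\omega'|/\Omega)^{2\alpha}W(\omega)$.

Let $Z$ be a random vector whose characteristic function is real, smooth and supported in $[-\eta,\eta]^d$. Put $\widetilde W(\omega)=\mathbb E\,W(\omega-Z/\ell)$. Since $Z$ has all moments, we can choose $M=M(\eta)$ so large that $W\le(1+\eta)\widetilde W$ and
$$\widetilde W(\omega)\le(1+\eta)W(\omega')\quad\text{whenever }|\omega-\omega'|\le2\pi\sqrt d/\ell.$$
Then $\hat k\le\hat k_1+\hat k_2$, where $\hat k_1=(1+\eta)\widetilde W$ and $\hat k_2=\hat k\,\mathbf 1\{|\omega|\le\Omega\}$. The map $K\mapsto\log\det(I+K)$ is monotone and subadditive on positive semidefinite matrices. We may therefore treat the two kernels separately.

The kernel $k_1(x,y)$ vanishes when $\|x-y\|_\infty>\eta\ell$. On $Q\times Q$ it thus equals its periodization with period $\ell'=(1+2\eta)\ell$. By Poisson summation and (1), its contribution is at most
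$$\sum_{\omega\in(2\pi/\ell')\mathbb Z^d}\log\big(1+m\ell'^{-d}\hat k_1(\omega)\big)\le\ell'^dF\big((1+\eta)^2m/\ell'^d\big)=(1+O(\eta))|Q|F(m/|Q|).$$
The inequality compares each term with the integral over its lattice cell.

For $k_2$, fix $x_0\in Q$ and use the features $\omega\mapsto e^{i\omega\cdot(x-x_0)}$ in $L^2((2\pi)^{-d}\hat k_2)$. They have norm at most 1, and lie within $(M\sqrt d)^n/n!$ of the polynomials of degree less than $n$. For $n=\lceil C_\eta\log(2+m)\rceil$, the squared distance is at most $1/(2+m)$. So (1) bounds this contribution by $n^d\log(1+m)+1$. Rescaling $\eta$ completes the proof. ∎

The next two lemmas show that a low upper confidence bound requires many samples, even when the estimation error is as large as the radius permits.

**Lemma 2.** There is $C_0$ with the following property. Suppose that $\|e\|_\xi\le1$, and that $e+s_\xi\le v$ on a cube $Q\subset\mathcal X$ of side $\ell$. Put $\bar s=\sup_Qs_\xi$. If $C_0\bar sv\le\ell^{2\nu}$, then
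$$\int_Qe^2\le Cv^{2+q}\qquad\text{and}\qquad\Gamma(\xi)\ge c|Q|v^{-q}.$$
The constants depend only on $k$.

*Proof.* Let $W$ be the orthogonal complement of $e$ for $\|\cdot\|_\xi$, and put $\tau^2=2\bar sv$. For $u\in W$ with $\|u\|_\xi=1$ and $x\in Q$, Bessel's inequality gives
$$u(x)^2\le s_\xi(x)^2-e(x)^2\le2s_\xi(x)\big(s_\xi(x)+e(x)\big)\le\tau^2.$$
Cut $Q$ into equal blocks, and each block into $N^d$ cells of side $h\in[C_1\tau^{1/\nu},2C_1\tau^{1/\nu}]$. This is possible if $C_0$ is large in terms of $C_1$.

Inside each open cell $j$, place two disjoint translates of a fixed smooth bump scaled by $h$. Some combination $u_j$ of these lies in $W$ and has $\sup|u_j|=1$. The supports are disjoint, so interpolation between integer Sobolev norms gives, for $C_1$ large,
$$\Big\|\sum_jc_ju_j\Big\|_H^2\le Ch^{-2\nu}\sum_jc_j^2\le\tfrac12\tau^{-2}\sum_jc_j^2.$$
Since $\|u_j\|_\xi\ge1/\tau$, it follows that $\xi(\text{cell }j)\ge\int u_j^2d\xi\ge\frac12\tau^{-2}$.

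Now take any $u\in H$. In each block, apply Fact 3 with $x_j$ minimizing $|u|$ on the closed cell. As $u(x_j)^2\le2\tau^2\int_{\text{cell }j}u^2d\xi$, we obtain
$$\sum_{\text{blocks}}\ \sup_{\text{block}}u^2\le C\tau^2\|u\|_\xi^2.$$
Hence $\bar s^2\le C\tau^2=2C\bar sv$, and so $\tau\le Cv$. Taking $u=e$ gives $\int_Qe^2\le Ch^d\tau^2\le Cv^{2+q}$.

Finally, $\int u^2d\xi\ge\|u\|_H^2$ on the span of the $u_j$. By the min–max principle, $\Gamma(\xi)\ge|Q|h^{-d}\log2\ge c|Q|v^{-q}$. ∎

**Lemma 3.** Fix a cube $Q\subset\mathcal X$ and $\eta\in(0,1)$. There is $p_0$ such that, whenever $p\ge p_0$, $\xi(Q)\le p|Q|$ and $\|e\|_\xi\le1$,
$$\sup_Q(e+s_\xi)\ge(1-\eta)\sqrt{F'(p)}.$$

*Proof.* Let $\mathcal N(\psi)=(2\pi)^{-d}\kappa^{-1}\int|\omega|^{2\alpha}|\hat\psi|^2$. By Cauchy–Schwarz, the minimum of $\mathcal N(\psi)+A\|\psi\|_2^2$ subject to $\psi(0)=1$ is $1/F'(A)=1$. By density, we may fix $\psi\in C_c^\infty$ with $\psi(0)=1$ for which this quantity is at most $1+\eta/2$.

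Put $v=\sqrt{F'(p)}$, $h=v^{1/\nu}$ and $\psi_x=\psi((\cdot-x)/h)$. As $p\to\infty$, we have $\|\psi_x\|_H^2\le(\mathcal N(\psi)+o(1))v^{-2}$.

Suppose that $e+s_\xi\le(1-\eta)v$ on $Q$. By Lemma 2 and Chebyshev's inequality, $s_\xi\le(1-\eta/2)v$ on $Q$ outside a set of volume $O(v^q)$. Discard that set, and also those $x$ for which $\psi_x$ is not supported inside $Q$. At every remaining $x$,
$$(1+\eta)v^{-2}\le s_\xi(x)^{-2}\le\|\psi_x\|_H^2+\int\psi_x^2\,d\xi.$$
The average of the last integral over these $x$ is at most
$$(1+o(1))\,p\,h^d\|\psi\|_2^2=(1+o(1))A\|\psi\|_2^2v^{-2}.$$
Thus $1+\eta\le1+\eta/2+o(1)$, which is false for large $p$. ∎

At the queried points, the estimation error is negligible on average. This converts overshoot into information.

**Lemma 4.** Let $g_i=f_{i-1}(X_i)-f^\ast(X_i)$. With probability at least $1-\delta$, we have $\sum_{i\le t}g_i^2\le C\rho b_t^2$ for all $t$. On $\mathcal E$, for every $\eta>0$ and $I\subset\{1,\dots,t\}$,
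$$\Big|\rho^{-1}\sum_{i\in I}v_i^2-G(I)\Big|\le\eta G(I)+C_\eta\log(2+\Gamma_t).$$

*Proof.* Taking $u=f^\ast$ in Fact 2 gives
$$\sum\frac{g_i^2}{1+w_i}\le\rho D^2+\sum\frac{2g_i\epsilon_i}{1+w_i}+\sum\frac{w_i\epsilon_i^2}{1+w_i}.$$
A $\sigma$-subGaussian variable satisfies $\mathbb E\,e^{y\epsilon^2/(2\sigma^2)}\le(1-y)^{-1/2}$ for $0\le y<1$. Two applications of Ville's inequality therefore show that, with probability at least $1-\delta$, for all $t$,
$$\sum\frac{2g_i\epsilon_i}{1+w_i}\le\frac12\sum\frac{g_i^2}{1+w_i}+4\sigma^2\log\frac2\delta,\qquad\sum\frac{w_i\epsilon_i^2}{1+w_i}\le\sigma^2\Big(\Gamma_t+2\log\frac2\delta\Big).$$
This proves the first claim.

Now group the rounds by the dyadic size of $b_{i-1}$. Since $b_i\le b_{i-1}+\sigma$, each group contributes $O(1)$ to $\rho^{-1}\sum g_i^2/b_{i-1}^2$. The whole sum is therefore $O(\log(2+\Gamma_t))$.

We have $v_i=s_{i-1}(X_i)+g_i/b_{i-1}$ and $0\le w-\log(1+w)\le w^2$. So, for $y\in(0,1)$,
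$$|v_i^2/\rho-\log(1+w_i)|\le2yw_i+\mathbf 1\{w_i>y\}+(1+1/y)\frac{g_i^2}{\rho b_{i-1}^2}.$$
If $n$ rounds have $w_i>y$, then (2) and Lemma 1 give $n\log(1+y)\le C(1+n^{1/\beta})$. Hence $n\le C_y$. Summing over $I$ with $y=\min\{\eta,1\}/4$ proves the second claim. ∎

**Proof of Proposition 1.** Let $p=\xi_t(Q)/|Q|$ and $\mathcal L=\log(2+\Gamma_t)$. Define $\bar p$ by $F'(\bar p)=\inf_QE_t^2$. Since $E_t$ varies by at most a factor $1+\eta$ on $Q$,
$$|Q|F(\bar p)=(1+O(\eta))B\int_QE_t^{-q}.$$
Also $\bar p\ge c$, because $E_t\le E_0\le2$.

By (3) and Lemma 3, for all $i\le t$ and $x\in Q$,
$$\big((\Delta(x)+\lambda_i)/b_i\big)^2\ge(1-4\eta)F'\big(\max\{p_0,\xi_i(Q)/|Q|\}\big).\tag{6}$$
Minimizing over $i$ and $x$ gives $F(\bar p)\le(1+O(\eta))F(p)+C$.

For the other direction, put $\widetilde F(p)=\int_0^pF'(\min\{y,\bar p\})\,dy\ge F(p)$. Each query in $Q$ raises the density by $1/(\rho|Q|)$. Its squared overshoot obeys (6) and is also at least $F'(\bar p)$. Since $F'$ decreases, Lemma 4 gives
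$$(1-4\eta)|Q|\widetilde F(p)-C\le\rho^{-1}\sum_{i\le t,\,X_i\in Q}v_i^2\le(1+\eta)G_t(Q)+C\mathcal L.$$
By (2) and Lemma 1, $G_t(Q)\le(1+\eta)|Q|F(p)+C$. Consequently,
$$G_t(Q)=(1+O(\eta))|Q|F(p)+O(\mathcal L),\qquad\widetilde F(p)\le(1+O(\eta))F(p)+C\mathcal L.$$

For $y=p/\bar p\ge1$, the ratio $\widetilde F(p)/F(p)$ equals $y^{-1/\beta}(1+(y-1)/\beta)$, which increases strictly from 1. If $\eta$ is small in terms of $\theta$, it follows that either $p\le(1+\theta/2)\bar p$ or $F(p)\le C\mathcal L$. In both cases $F(p)\le(1+\theta/2)F(\bar p)+C\mathcal L$. Combining these estimates proves the proposition. ∎

**Proof of Proposition 2.** Since $\Delta\le2D$, we may use Lemma 2 with $Q=\mathcal X$ and $v=(2D+\lambda_t)/b_t$ whenever $C_0v\le1$. This gives $1+\Gamma_t\ge cv^{-q}$, which also holds trivially when $C_0v>1$. As $b_t^2\ge c(1+\Gamma_t)/\rho$,
$$(2D+\lambda_t)^q\ge c(1+\Gamma_t)^{q/2-1}\rho^{-q/2}.$$
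The hypothesis now gives $\min_{t\ge T_0}\lambda_t\to\infty$. Hence, for $t\ge T_0$, the function $\Delta+\lambda_t$ is constant on $\mathcal X$ up to a factor $1+o(1)$.

Let $m=T/\rho\to\infty$. Suppose that, for arbitrarily large $T$, a fixed cube $Q$ has $\xi_T(Q)\le(1-\theta)m|Q|$, where $\theta\in(0,1)$. Applying Lemma 3 to both $\mathcal X$ and $Q$, we find
$$\rho^{-1}\sum_{T_0<i\le T}v_i^2\ge(1-4\eta)\int_{T_0/\rho}^mF'\big(\max\{p_0,\min\{p,(1-\theta)m\}\}\big)\,dp.$$
The integral equals $F((1-\theta)m)+\theta mF'((1-\theta)m)-o(F(m))$. By strict concavity and homogeneity, this is $(1+c_\theta-o(1))F(m)$ with $c_\theta>0$.

On the other hand, Lemmas 1 and 4 bound the left side by $(1+O(\eta)+o(1))F(m)$. For small $\eta$ this is a contradiction.

So every cube $Q$ receives a fraction at least $|Q|-o(1)$ of the queries. Applying this to all cubes of a fine grid proves collapse. ∎

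## C Technical Lemmas for Theorems 1–3

We first control the information near the maximizer. Write $N_r=\{x\in\mathcal X:\|x-x^\ast\|_\infty\le r\}$ and $K_0=1+d/2$. The next lemma uses only the event of Fact 1, and its constants do not depend on $\delta$.

**Lemma 5.** (a) Suppose that all rounds in $I$ query a cube of side $\ell$ and have $v_i\ge v$. Then, with $m=\#I/\rho$,
$$mv^2\le8G(I)\qquad\text{and}\qquad G(I)\le C\ell^dv^{-q}+C\log^{d+1}(2+m).$$

(b) Let $f^\ast$ be regular and $\nu>2$. If $t\le T$ and $b_t^2\Gamma_t=O(L^2)$, then for fixed $\ell\le1$,
$$G_t(N_\ell)\le Cb_t^q\ell^{d-2q}+K_0L+o(L),$$
with $C$ independent of $\ell$.

(c) Let $f^\ast$ be regular and $\nu<2$. If $t,\rho\le T$ and $b_t=O(1)$, then $\Gamma_t=O((T/\rho)^{z/(2+z)})$.

*Proof.* (a) The first bound follows from $v_i^2/\rho\le8\log(1+w_i)$. By (2) and Lemma 1,
$$G(I)\le C\big(G(I)v^{-2}\ell^{2\nu}\big)^{1/\beta}+C\log^{d+1}(2+m).$$
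Since $1/(\beta-1)=q/2$, the second bound follows.

For regular $f^\ast$, a query in the shell $S_r=N_r\setminus N_{r/2}$ has $v_i\ge cr^2/b_t$. Therefore
$$G_t(S_r)\le Cb_t^qr^{d-2q}+C\log^{d+1}(2+\xi_t(S_r)).\tag{7}$$

(b) Fix $0<\zeta<\min\{1,\nu-2\}$. Let $r$ be the first of $\ell,\ell/2,\dots$ that is at most $L^{-1/\zeta}$. By (4) and Cauchy–Schwarz,
$$\int|x-x^\ast|^4d\xi_t=O(L^2),\qquad\int|x-x^\ast|^2d\xi_t=O(L\sqrt T).$$
The $O(\log L)$ shells in $N_\ell\setminus N_r$ thus have mass $L^{O(1)}$. Since $d>2q$, (7) bounds their total contribution by $Cb_t^q\ell^{d-2q}+o(L)$.

The map $x\mapsto k(\cdot,x)\in H$ is $C^{2,\zeta}$, because $\int|\omega|^{4+2\zeta}\hat k<\infty$. Let $H_j$ be the span of its derivatives at $x^\ast$ of order at most $j$. The distances from $k(\cdot,x)$ to $H_0$, $H_1$ and $H_2$ are at most constant multiples of $|x-x^\ast|$, $|x-x^\ast|^2$ and $|x-x^\ast|^{2+\zeta}$, respectively.

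Apply (2) and (1) on $N_r$, with an orthonormal basis adapted to $H_0\subset H_1\subset H_2$:

- The vector spanning $H_0$ contributes at most $\log(1+T)$.
- The at most $d$ vectors in $H_1\ominus H_0$ contribute at most $L/2+O(\log L)$ each.
- The vectors in $H_2\ominus H_1$ contribute $O(\log L)$.
- All remaining vectors together contribute at most $Cr^{2\zeta}L^2=O(1)$.

The total is at most $K_0L+o(L)$.

(c) Let $m=T/\rho$, and take a dyadic $r\le1$ with $r^2\asymp m^{-1/(2+z)}$. By (7), the shells outside $N_r$ contribute $O(r^{-2z}+\log^{d+2}(2+m))$. By (2) and Lemma 1, $N_r$ contributes $O((mr^{2\nu})^{1/\beta}+\log^{d+1}(2+m))$. Both are $O(m^{z/(2+z)})$. ∎

Combining this with the local law gives the balance used in Theorem 1.

**Lemma 6.** Let $f^\ast$ be regular and $\nu>2$, and fix $K$. Uniformly over $\rho$ and $t\le T$ with $\Gamma_t\le KL$,
$$\Gamma_t\le(1+o(1))(BJb_t^q+K_0L).$$
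If also $\lambda_t\le L^2/\sqrt T$, then $\Gamma_t\ge(1-o(1))(BJb_t^q+K_0L)$.

*Proof.* Here $b_t^2=O(L)$. Let $S$ be the bulk in (5), so that $S^c\subset N_{C\sqrt\mu}$. The upper bound follows from (5) and Lemma 5(b), on letting $\theta,\mu\to0$ after $T\to\infty$.

For the lower bound, (5) gives
$$G_t(S)\ge(1-\theta-o(1))Bb_t^q\int_S\Delta^{-q}-o(L).$$
It remains to show that $G_t(S^c)\ge K_0L-o(L)$.

Let $\xi'$ be the restriction of $\xi_t$ to $S$. By (4), its mass is $O(L^2)$, so $\|u\|_{\xi'}\le CL\|u\|_H$. By (2),
$$G_t(S^c)\ge\Gamma(\xi_t)-\Gamma(\xi').$$
The right side is the sum of the logarithms of the eigenvalues of $\|\cdot\|_t^2$ relative to $\|\cdot\|_{\xi'}^2$. All these eigenvalues are at least 1.

Put $\lambda=L^2/\sqrt T$. By (3), $|u(x)|\le C\lambda\|u\|_t$ whenever $|x-x^\ast|\le\sqrt\lambda$. It follows that $\|u\|_H\le C\lambda\|u\|_t$ for constant $u$, and $\|u\|_H\le C\sqrt\lambda\|u\|_t$ for affine $u$.

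By the min–max principle, the largest eigenvalue is at least $c/(L\lambda)^2$, and the next $d$ are at least $c/(L^2\lambda)$. Their logarithms sum to at least $(2+d)\log(1/\lambda)-O(\log L)=K_0L-o(L)$. ∎

**Proof of Theorem 1.** Elementary calculus shows that
$$\rho_T^\ast=\sigma^2\min_{b>0}\frac{BJb^q+K_0L}{b^2},$$
and that the minimizer satisfies $\bar b\asymp L^{1/q}$.

(a) Let $T_0=\lceil T/L\rceil$, fix $K$, and suppose that $\Gamma_{T_0}\le KL$. By (4), some $t<T_0$ has $\lambda_t=O(L^{3/2}/\sqrt T)$. At that time,
$$\Gamma_t\le\rho b_t^2/\sigma^2\le(1-\theta)(BJb_t^q+K_0L).$$
For large $T$, this contradicts the lower bound in Lemma 6. Hence $\Gamma_{T_0}/L\to\infty$. Since $\rho^{q/(q-2)}=O(L)$, Proposition 2 applies.

(b) Let $\bar\Gamma=(1+\theta/2)\rho_T^\ast\bar b^2/\sigma^2\asymp L$. We show by induction that $\Gamma_t\le\bar\Gamma$ for all $t\le T$, once $T$ is large. If $\Gamma_{t-1}\le\bar\Gamma$, then $\Gamma_t\le\bar\Gamma+1$, and so
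$$b_t\le D+\bar b\sqrt{\frac{1+\theta/2+o(1)}{1+\theta}}\le\bar b.$$
Lemma 6 then gives $\Gamma_t\le(1+o(1))\rho_T^\ast\bar b^2/\sigma^2\le\bar\Gamma$, completing the induction. The upper bound on $R_T$ follows from (4).

Also by (4), some $i<T$ has $\lambda_i\le\lambda:=C\sqrt{(\rho+L)L/T}=o(1)$. Evaluate $u(x)=x_1-x_1^\ast$ at $x^\ast+(\sqrt\lambda,0,\dots,0)$. Using (3) and $u^2\le C\Delta$, we get
$$\sqrt\lambda\le C\lambda\|u\|_i\le C\lambda\sqrt{1+R_T/\rho}.$$
Thus $R_T\ge c\rho/\lambda\ge c\sqrt{\rho T}/L$. ∎

**Proof of Theorem 2.** (a) Suppose first that $\lambda_t$ is below a small constant. On the cube of side $\sqrt{\lambda_t}$ centered at $x^\ast$, (3) gives $s_t\le C\lambda_t$ and $e_t+s_t\le C\lambda_t/b_t$. Lemma 2 applies because $\nu<2$, and yields $\Gamma_t\ge cb_t^q\lambda_t^{-z}$.

Put $Z_t=\rho+\Gamma_t\asymp\rho b_t^2$, and fix $K>1$. As long as $Z_t\le K\rho^{q/(q-2)}$, we have
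$$\lambda_t^z\ge c_KZ_t^{q/2-1}\rho^{-q/2}.$$
For small $\lambda_t$ this is the preceding bound. Otherwise it holds because $Z_t^{q/2-1}\rho^{-q/2}\le K^{q/2-1}$.

Moreover, $Z_{t+1}-Z_t\ge v_{t+1}^2/(8\rho)\ge c\lambda_t^2/Z_t$. So the number of these rounds with $Z_t\in[Z,2Z)$ is at most
$$1+C_K\,\rho^{q/z}Z^{2-(q-2)/z}.$$
The power expression equals $\rho^{1/a_1}$ at $Z=\rho$, and $\rho^{1/a_2}$ at $Z=\rho^{q/(q-2)}$. Summing over dyadic $Z$ shows that $Z_t$ exceeds $K\rho^{q/(q-2)}$ within $C_Kn_\rho$ rounds. Here $n_\rho=\rho^{1/a}$ if $a_1\ne a_2$, and $n_\rho=\rho^{1/a}\log(2\rho)$ otherwise.

By hypothesis, $n_\rho=o(T)$. Since $K$ is arbitrary, Proposition 2 applies with $T_0=\lceil\sqrt{Tn_\rho}\rceil$.

(c) If $\Gamma_{t-1}\le\rho$, then $b_t=O(1)$. Lemma 5(c) then gives $\Gamma_t\le C'(T/\rho)^{z/(2+z)}$. This is at most $\rho$ when $\rho\ge CT^{a_1}$ with $C$ large. By induction the bound holds at $t=T$, and (4) gives the claim.

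(b) If $a=a_1$, use (c). If $a=a_2$, Lemma 1 gives $\Gamma_T\le C(T/\rho)^{1/\beta}$. Hence $\Gamma_T=o(\sqrt T)$ and $\rho\Gamma_T=o(T)$, and (4) gives $R_T=o(T)$. ∎

**Proof of Theorem 3.** Here $q=\beta=2$. Since $\Gamma_t\ge\log(1+t/\rho)$, we have $b_t\to\infty$ and $\Gamma_t/b_t^2\to\rho/\sigma^2$. The bulk $S$ in (5) satisfies $|S^c|\to0$ as $\mu\to0$.

(a) Let $\underline\lambda=\liminf\lambda_t$. The lower bound in (5), with $\theta,\mu\to0$, gives $\rho\ge\sigma^2B\int(\Delta+\underline\lambda)^{-2}$. Thus $\underline\lambda\ge\lambda_\ast$.

This has two consequences. First, $b_tE_t\ge\Delta+\lambda_\ast-o(1)$ uniformly on $S$. Second, all but a bounded number of rounds $i\le t$ have $v_i\ge\lambda_\ast/(2b_t)$. Applying Lemma 5(a) to the grid cubes of $S^c$ gives
$$\limsup G_t(S^c)/b_t^2\le C|S^c|,\qquad\limsup\xi_t(S^c)/b_t^4\le C|S^c|,\tag{8}$$
with $C$ independent of the grid.

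By Proposition 1 and (8), every weak limit point of the measures $G_t/b_t^2$ is dominated by $B(\Delta+\lambda_\ast)^{-2}dx$. Both measures have mass $\rho/\sigma^2$, so they coincide. Hence $G_t(Q)/b_t^2\to B\int_Q(\Delta+\lambda_\ast)^{-2}$ for every cube $Q$.

Since $F(p)=\Lambda\sqrt p$, Proposition 1 now shows that, on each grid cube of $S$, eventually
$$\xi_t(Q)/b_t^4=(1+O(\theta))(B/\Lambda)^2\int_Q(\Delta+\lambda_\ast)^{-4}.$$
Together with (8), letting $\theta$, $\mu$ and the mesh tend to zero proves the claim.

(b) Fix $\theta$ with $(1+\theta)\rho^\ast<\rho$. By (5), eventually $G_t(S^c)\ge cb_t^2$, with $c$ independent of $\mu$. On the other hand, (2), Lemma 1 and Cauchy–Schwarz over the grid cubes give
$$G_t(S^c)\le2\Lambda\sqrt{|S^c|t/\rho}+O(1).$$
Letting $\mu\to0$ shows that $b_t^2=o(\sqrt t)$. By (4), $R_T=O(b_T^2\sqrt T)=o(T)$. ∎

**Proof of Corollary 1.** With probability at least $1-\delta$, the bound of Fact 1 holds in every run. Within run $j$, we have $\Gamma_t\le\rho+1$, and $2^{-j}\log(2^{j+1}/\delta)$ is bounded. So $b_t=O(1)$ uniformly in $j$. By (4), that run has regret $O(2^j\sqrt T)$. The total regret is therefore $O(\rho_{\max}\sqrt T)$, where $\rho_{\max}$ is the last parameter used by time $T$.

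A run ends only when $\Gamma_t>\rho$. For every objective, Lemma 1 thus gives $\rho_{\max}=O(T^{1/(1+\beta)})$. For regular objectives, Lemma 5(b) with $\ell=1$ gives $\rho_{\max}=O(\log T)$ when $\nu>2$, and Lemma 5(c) gives $\rho_{\max}=O(T^{a_1})$ when $\nu<2$. These yield the three bounds. ∎
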